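# Every set of delays is the stability set of a planar positive switched system

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete-time positive switched systems with sector-type nonlinearities and one constant delay are considered. The stability set of such a system consists of the delays for which it is asymptotically stable under every switching law and every admissible nonlinearity. It is proved that every set of positive integers is the stability set of a two-dimensional system with real nonnegative matrices and at most $10^6$ subsystems. Two subsystems are enough in a large fixed dimension. The planar systems can be chosen to miss the delay-independent diagonal stability condition of Aleksandrov and Mason by an arbitrarily small amount. The sets that can be realised robustly, under all small perturbations preserving nonnegativity, are shown to be the finite sets and the set of all delays.

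## 1 Introduction

Positive systems model quantities that cannot change sign, such as populations, concentrations and traffic loads. One of their most useful properties is insensitivity to delay: a positive linear time-invariant system that is stable for one constant delay is stable for all of them [1, 2]. For switched positive systems with delay, many sufficient stability conditions have been obtained from copositive functionals, diagonal functionals and comparison arguments; see, for example, [3–6].

Aleksandrov and Mason [7], extending an idea of Pastravanu and Matcovschi [8], construct diagonal Lyapunov–Krasovskii (L–K) functionals from two systems of linear inequalities with parameters $\lambda,\mu$ satisfying $\lambda\mu<1$. Their conditions do not involve the delay, with one exception: a sharper result, in which the weight of the delayed state also switches, is stated for delay one only. This suggests a question. If the matrices are fixed and all the weights may follow the switching signal, for which delays does a diagonal functional exist? We show that the answer can be any set whatever, for instance the primes, all delays except 17, or a noncomputable set. To our knowledge, the possible sets have not been determined before.

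The proof uses ideas from two other areas. The first is the existence of matrix pairs whose fastest growing products follow an irrational rotation. This was discovered by Bousch and Mairesse [9] and developed by Jenkinson and Pollicott [10], among others. The second comes from Jeandel and Vanier [11], who proved that the sets of horizontal periods of two-dimensional shifts of finite type are those recognisable, in unary notation, in nondeterministic linear space. From them we take the use of a digital counter, and the use of aperiodicity to force one marker per period.

Finite local rules describe only countably many sets, so they cannot give our result on their own. Here the counter is made to read one binary digit of a real rotation number, at a position selected by the delay. The whole mechanism is implemented by nonnegative $2\times2$ matrices under unconstrained switching.

### 1.1 Contributions

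(i) Every set of positive integers is the set of stable delays of a planar positive system with real coefficients and at most $10^6$ subsystems (Theorem 3.4). It is also that of a system with two subsystems in a fixed dimension (Theorem 6.1). Neither dimension one nor a single subsystem is enough.

(ii) The planar systems can be chosen to satisfy the inequalities of [7] with $\lambda$ and $\mu$ arbitrarily close to one. They cannot always be chosen with $\lambda\mu\le1$, since the unstable delays then form a union of residue classes (Proposition 6.2).

(iii) A set can be realised robustly within the class of nonnegative systems if and only if it is finite or contains all delays (Theorem 6.3).

## 2 Notation and background

We write $\mathbb N=\{1,2,\dots\}$. Inequalities between vectors or matrices are entrywise, and $v\gg0$ means that all entries of $v$ are positive. The nonnegative orthant is $\mathbb R^n_+$, the standard basis vectors are $e_i$, and $\mathbf 1$ is the vector of ones. The bracket $[\,\cdot\,]$ equals $1$ if the enclosed statement is true and $0$ otherwise.

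A *word* is a finite string $w=w_1\dots w_m$ of zeros and ones. Its length is $|w|$ and its number of ones is $|w|_1$. Given matrices $M_0,M_1$, we put $M_w=M_{w_m}\cdots M_{w_1}$, with $M_w=I$ for the empty word.

The spectral radius is denoted by $\rho$. The *joint spectral radius* of square matrices $C_1,\dots,C_N$ is
$$\hat\rho=\lim_{k\to\infty}\max_{s_1,\dots,s_k}\|C_{s_k}\cdots C_{s_1}\|^{1/k}.$$
We need two standard facts; see [12, 13].

**Proposition 2.1** *For a finite set of square matrices:*

*(i) $\hat\rho<1$ if and only if $C_{s_k}\cdots C_{s_1}\to0$ for every sequence $(s_k)$;*

*(ii) $\hat\rho$ is the supremum of $\rho(C_{s_k}\cdots C_{s_1})^{1/k}$ over all finite products.*

## 3 Statement of the problem

Let $\mathcal F=\{(A_s,B_s):1\le s\le N\}$ be a family of pairs of nonnegative $n\times n$ matrices. The indices $s$ are called *modes*. For $l\in\mathbb N$ and an arbitrary switching law $\sigma$, consider
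$$x(k+1)=A_{\sigma(k)}f(x(k))+B_{\sigma(k)}f(x(k-l)),\qquad k\ge0.\tag{1}$$
A nonlinearity $f(x)=(f_1(x_1),\dots,f_n(x_n))^T$ is *admissible* if it is continuous, $tf_i(t)>0$ for $t\ne0$, and $|f_i(t)|\le|t|$.

Throughout, $L=l+1$ and $s_k=\sigma(k-1)$. The choice $f(x)=x$ gives
$$x(k)=A_{s_k}x(k-1)+B_{s_k}x(k-L),\qquad k\ge1.\tag{2}$$
A nonnegative sequence satisfying (2) with $\le$ in place of equality is a *subsolution*. By induction, it is bounded above by the solution with the same initial data.

Let $C_s$ be the block companion matrix that advances $(x(k),\dots,x(k-l))$ by one step of (2) in mode $s$. Let $\hat\rho_l$ be the joint spectral radius of these matrices. The *stability set* of $\mathcal F$ is
$$\mathcal S(\mathcal F)=\{l\in\mathbb N:\hat\rho_l<1\}.$$

A *diagonal L–K functional with window $h$* has the form
$$V(k)=x^T(k)P(k)x(k)+\sum_{i=1}^l f^T(x(k-i))Q_i(k)f(x(k-i)).\tag{3}$$
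Its weights are positive definite diagonal matrices that depend only on $\sigma(k-h),\dots,\sigma(k+h)$, where $\sigma$ is extended arbitrarily to negative times. We require that, for some $\beta>0$,
$$V(k+1)-V(k)\le-\beta\sum_{i=0}^l\|f(x(k-i))\|^2$$
for all laws, admissible nonlinearities and solutions. The functionals constructed for (1) in [7] have $h=0$. That paper proves, in particular, the following criterion.

**Theorem 3.1 ([7])** *Suppose that $d\gg0$, $\theta\gg0$ and $\lambda,\mu>0$ satisfy*
$$(A_s+B_r)^Td\le\mu d,\qquad (A_s+B_s)\theta\le\lambda\theta,\qquad 1\le s,r\le N.\tag{4}$$
*If $\lambda\mu<1$, then for every $l$ there is a diagonal L–K functional with constant weights.*

The next proposition identifies the delays for which a functional (3) exists. It combines the weights $d_i/\theta_i$ of [7] with the finite-window Lyapunov functions of [14, 15].

**Proposition 3.2** *The following are equivalent:*

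*(i) $l\in\mathcal S(\mathcal F)$;*

*(ii) the origin of (1) is globally asymptotically stable for every law and every admissible $f$;*

*(iii) there is a diagonal L–K functional with some finite window, which may depend on $l$.*

**Proof** The entrywise absolute value of a solution of (1) is a subsolution of (2), so (i) implies (ii). Each of (ii) and (iii) makes all solutions of (2) tend to zero, and hence implies (i) by Proposition 2.1.

Assume (i). Choose $h$ so that all row and column sums of all products of $h$ companion matrices are less than one. Put $\Phi(k,j)=C_{\sigma(k-1)}\cdots C_{\sigma(j)}$, with $\Phi(k,k)=I$, and
$$\theta(k)=\sum_{j=0}^{h-1}\Phi(k,k-j)\mathbf 1,\qquad d(k)=\sum_{j=0}^{h-1}\Phi(k+j,k)^T\mathbf 1.$$
For $C=C_{\sigma(k)}$, shifting the summation index gives $C\theta(k)\ll\theta(k+1)$ and $C^Td(k+1)\ll d(k)$. Let $\Lambda(k)=\operatorname{diag}(d_i(k)/\theta_i(k))$. The Cauchy–Schwarz inequality, applied to each row of $C$, yields
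$$(C\xi)^T\Lambda(k+1)C\xi\le\sum_j\frac{(C^Td(k+1))_j}{\theta_j(k)}\,\xi_j^2\le\xi^T\Lambda(k)\xi-\beta\|\xi\|^2.$$
Here $\beta>0$ is uniform because there are finitely many windows. Take the diagonal blocks of $\Lambda(k)$ as the weights in (3), and let $\xi=(f(x(k)),\dots,f(x(k-l)))$. The left-hand side is then $V(k+1)$, while $\xi^T\Lambda(k)\xi\le V(k)$. ∎

Instability will be detected as follows.

**Proposition 3.3** *Let $\Gamma$ be continuous and positively homogeneous on $\mathbb R^n_+$, and positive away from zero. Suppose that $G(k)=\max_{0\le i\le l}\Gamma(x(k-i))$ is nonincreasing along all nonnegative solutions of (2). If $l\notin\mathcal S(\mathcal F)$, then some law has a nonnegative solution with $G(k)=1$ for all $k\ge0$.*

**Proof** By Proposition 2.1 and linearity, some nonnegative solution does not tend to zero. Along it, $G(k)$ decreases to a limit $G_\infty>0$. The time shifts of this solution and of its law have a pointwise convergent subsequence. Divide the limiting solution by $G_\infty$. ∎

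Our main result is the following.

**Theorem 3.4** *Let $S\subseteq\mathbb N$ and $\eta>0$. There is a family $\mathcal F$ of at most $10^6$ pairs of real nonnegative $2\times2$ matrices such that $\mathcal S(\mathcal F)=S$ and (4) holds with $d=\theta=\mathbf 1$ and $\lambda=\mu=1+\eta$.*

**Remark 3.5** If $n=1$ or $N=1$, the stability set is empty or equal to $\mathbb N$. Indeed, if some $\rho(A_s+B_s)\ge1$, a Perron vector is a constant subsolution for every delay. Otherwise, in both cases, there is $\theta\gg0$ with $(A_s+B_s)\theta\ll\theta$ for all $s$. The maximum of $|x_i|/\theta_i$ over the last $L$ states then contracts by a fixed factor every $L$ steps.

## 4 Construction of a matrix pair with a prescribed rotation number

Fix an irrational $\gamma\in(0,1)$, and define the *discrepancy* of a word by $D(w)=|w|_1-\gamma|w|$. For $0<\varepsilon\le1/20$, put
$$K=\{(p,q)^T:|q|\le2p\},\qquad K_\varepsilon=\{(p,q)^T:|q|\le6\varepsilon p\}.$$
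We need a pair of the kind studied in [9, 10], with both matrices close to the same projection. The proof follows the transfer function method of Bousch [16], also used in [10].

**Proposition 4.1** *There are $2\times2$ matrices $M_0,M_1$ and a continuous, convex, positively homogeneous function $\nu$ on $K$ such that:*

*(i) $M_iK\subseteq K_\varepsilon$, and $M_i\to e_1e_1^T$ as $\varepsilon\to0$;*

*(ii) $p\exp(-4\varepsilon)\le\nu(p,q)\le p\exp(4\varepsilon)$, and $\nu(e_1)=1$;*

*(iii) $\nu(z)=\max\{\nu(M_0z),\nu(M_1z)\}$ for $z\in K$;*

*(iv) if $0\ne z\in K$ and $\nu(M_wz)=\nu(z)$, then $|D(w)|\le1$.*

**Proof** With $\alpha_0,\alpha_1>0$ to be chosen, set
$$M_0=\alpha_0\begin{pmatrix}1&0\\3\varepsilon&\varepsilon\end{pmatrix},\qquad M_1=\alpha_1\begin{pmatrix}1&\varepsilon\\-3\varepsilon&\varepsilon\end{pmatrix}.$$
For $t\in[-2,2]$ we have $M_i(1,t)^T=\alpha_i\exp(v_i(t))\,(1,g_i(t))^T$, where
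$$v_0=0,\qquad v_1=\log(1+\varepsilon t),\qquad g_0=\varepsilon(t+3),\qquad g_1=\frac{\varepsilon(t-3)}{1+\varepsilon t}.$$
On this interval,
$$-6\varepsilon\le g_1<0<g_0\le6\varepsilon,\qquad 0<g_i'\le2\varepsilon,\qquad \varepsilon/1.1\le v_1'\le\varepsilon/0.9.\tag{5}$$

*Step 1: a threshold.* Consider the equation
$$\tau(\omega)=\begin{cases}g_1(\tau(\omega+1-\gamma)),&0\le\omega<\gamma,\\ g_0(\tau(\omega-\gamma)),&\gamma\le\omega<1.\end{cases}$$
By (5), its right-hand side is a contraction, in the supremum norm, of the set of nondecreasing functions $[0,1)\to[-2,2]$. Let $\tau$ be the fixed point.

This function is strictly increasing. If it were constant on an open interval, that interval could not contain $\gamma$, where $\tau$ changes sign. Since the $g_i$ are injective, $\tau$ would also be constant on the interval rotated by $-\gamma$ modulo one. By repetition, none of the rotated intervals would contain $\gamma$, which is impossible for an irrational rotation.

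Put $t_*=\tau(1-\gamma)$, and let $H(t)\in[0,1]$ be the length of the initial interval $\{\omega:\tau(\omega)\le t\}$. Then $H$ is nondecreasing and $H(t_*)=1-\gamma$. The equation for $\tau$ gives
$$H(g_0(t))=\gamma+\min\{H(t),1-\gamma\},\qquad H(g_1(t))=\max\{H(t)-1+\gamma,0\}.$$
Call the letter $0$ *allowed* at $t$ if $t\le t_*$, and the letter $1$ allowed if $t\ge t_*$. It follows that
$$H(g_i(t))=H(t)+\gamma-i\quad\text{whenever $i$ is allowed at $t$}.\tag{6}$$

*Step 2: the function $\nu$.* Consider
$$\psi(t)=v_i'(t)+g_i'(t)\psi(g_i(t)),\qquad i=[t\ge t_*].$$
By (5), the right-hand side is a contraction of the set of Borel functions $[-2,2]\to[0,2\varepsilon]$. For its fixed point, put
$$\Psi(t)=\int_0^t\psi,\qquad F_i=v_i+\Psi\circ g_i+\log\alpha_i,$$
choosing $\alpha_i$ so that $F_i(t_*)=\Psi(t_*)$. Since $|\Psi|\le4\varepsilon$, we have $\alpha_i\to1$ as $\varepsilon\to0$. Together with (5), this proves (i).

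The functions $\Psi,F_0,F_1$ are Lipschitz. Almost everywhere, $\Psi'=F_0'$ to the left of $t_*$, $\Psi'=F_1'$ to the right of $t_*$, and
$$F_1'-F_0'\ge\varepsilon/1.1-2\varepsilon^2>0.$$
Hence $\Psi=\max\{F_0,F_1\}$, and $F_i(t)=\Psi(t)$ exactly when $i$ is allowed at $t$.

Define $\nu(p,pt)=p\exp\Psi(t)$, so that (ii) holds. For $z=(p,pt)^T$ we have $\nu(M_iz)=p\exp F_i(t)$, which gives (iii). Under the hypothesis of (iv), every letter of $w$ is allowed at the slope where it is applied. By (6), $D(w)$ is then a difference of two values of $H$. This proves (iv).

*Step 3: convexity.* Let $g_w$ be the action of $M_w$ on slopes. Iterating (iii) gives
$$\nu(z)=\max_{|w|=m}\,(e_1^TM_wz)\exp\Psi(g_w(t)).$$
Since $|g_w(t)-g_w(0)|\le2(2\varepsilon)^m$, replacing $g_w(t)$ by $g_w(0)$ changes each term by a factor that tends uniformly to one as $m\to\infty$. Thus $\nu$ is a pointwise limit of maxima of linear functions, and is convex. ∎

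## 5 Construction of a planar system with a prescribed stability set

This section proves Theorem 3.4. The approximate direction of the state stores a label from a finite set, and its exact direction stores the phase of a rotation. Each mode expects particular labels in the current and delayed states, and a wrong expectation makes the state shrink. A solution that never shrinks must therefore carry out a prescribed computation.

### 5.1 The subsystems

For $j=1,2$, choose an irrational $\gamma_j\in(0,1)$ with this property: whenever $L\ge2$ and $L\equiv j\pmod2$, the $L$th binary digit of $\gamma_j$ is $[L-1\in S]$. Such a choice is possible because the other digits are free and can be used to prevent eventual periodicity.

Note that $L\equiv j\pmod 2$ is equivalent to $2^{L+1}\equiv j\pmod3$. In that case,
$$l\notin S\iff\lfloor2^{L+1}\gamma_j\rfloor\equiv0\text{ or }1\pmod4.\tag{7}$$
Let $M_0^{(j)},M_1^{(j)},\nu^{(j)}$ be given by Proposition 4.1 for $\gamma_j$, with a common $\varepsilon$ fixed below.

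A *label* is a tuple $a=(b,c,r,j)$ consisting of a digit $b\in\{0,1\}$, a carry $c\in\{0,1\}$, a register $r\in\mathbb Z_3\times\mathbb Z_4$ and an index $j\in\{1,2\}$. There are 96 labels. Fix $0<\delta\le\pi/12$, and assign distinct angles in $(\pi/4-\delta,\pi/4)$ to the triples $(c,r,j)$. Let $R_{c,r,j}$ be the rotation through the assigned angle, and put
$$J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad T_a=J^bR_{c,r,j},\qquad u_a=T_ae_1.$$
The $u_a$ are distinct unit vectors with polar angles in $(\pi/6,\pi/3)$. Since $T_a$ is orthogonal and $\tan(\pi/3)<2$, we have $T_a^T\mathbb R^2_+\subseteq K$. We may therefore define convex, positively homogeneous functions on $\mathbb R^2_+$ by
$$\nu_a(x)=\nu^{(j)}(T_a^Tx),\qquad \Gamma(x)=\max_a\nu_a(x).$$
They are continuous and positive away from zero. Also $\Gamma(Jx)=\Gamma(x)$, because $J$ only exchanges the two values of $b$.

As $\varepsilon\to0$, the ratio $\nu_a(x)/(u_a^Tx)$ tends uniformly to one, and $T_aK_\varepsilon$ shrinks to the ray through $u_a$. Moreover $u_{a'}^Tu_a<1$ for $a'\ne a$. Thus, for sufficiently small $\varepsilon$,
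$$T_aK_\varepsilon\subseteq\mathbb R^2_+,\qquad \nu_{a'}(x)<\nu_a(x)\quad\text{for }0\ne x\in T_aK_\varepsilon,\ a'\ne a.\tag{8}$$

For a word $w$, write $\langle w\rangle=(|w|\bmod3,\ |w|_1\bmod4)$. A mode is a tuple $s=(a',a'',a,m,U,W)$. Here
$$a'=(b',c',r',j),\qquad a''=(b'',c'',r'',j),\qquad a=(b,c,r,j)$$
are labels with the same index, $m\in\{0,1\}$ is a *marker*, and $U,W$ are words. We include exactly those tuples that obey the following rules.

- **(R1)** $b+2c=b''+\max\{m,c'\}$.
- **(R2)** $|U|=2m+c'-c$ and $|W|=2+c''-c$.
- **(R3)** If $mc'=0$, then $r=r'+\langle U\rangle$. If $mc'=1$, then $r=\langle U\rangle$ and $r'\in\{j\}\times\{0,1,2\}$.

The matrices of this mode are
$$A_s=\tfrac12T_aM_U^{(j)}T_{a'}^T,\qquad B_s=\tfrac12T_aM_W^{(j)}T_{a''}^T.\tag{9}$$
The data $a',a'',m$ determine $|U|,|W|\le3$, and together with $U$ they determine $a$. Hence $N\le96\cdot48\cdot2\cdot8\cdot8<10^6$.

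**Proposition 5.1** *The matrices (9) are nonnegative. For $x\ge0$, we have $B_sx\in T_aK_\varepsilon$ and*
$$\nu_a(2A_sx)\le\nu_{a'}(x),\qquad \nu_a(2B_sx)\le\nu_{a''}(x),\tag{10}$$
$$\Gamma(2A_sx)\le\Gamma(x),\qquad \Gamma(2B_sx)\le\Gamma(x).\tag{11}$$
*If $\delta$ and then $\varepsilon$ are chosen small enough, (4) holds with $d=\theta=\mathbf 1$ and $\lambda=\mu=1+\eta$.*

**Proof** Inequalities (10) follow from Proposition 4.1(iii). By (R2), $W$ is nonempty, so $B_s$ maps $\mathbb R^2_+$ into $T_aK_\varepsilon$. By (8), this cone lies in $\mathbb R^2_+$ and $\Gamma=\nu_a$ on it. Hence $B_s$ is nonnegative and satisfies (11). The same argument covers $A_s$ when $U$ is nonempty.

If $U$ is empty, (R2) and (R3) give $m=0$, $c=c'$ and $r=r'$. Then $2A_s$ is $I$ or $J$, so it is nonnegative and preserves $\Gamma$.

Finally, as $\delta,\varepsilon\to0$, each of the other matrices $2A_s,2B_s$ tends to $\frac12\mathbf 1\mathbf 1^T$. We can therefore make all row and column sums of all the $A_s$ and $B_s$ at most $(1+\eta)/2$. ∎

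### 5.2 The counter

Suppose that, from some time on, $m_k=1$ at exactly one time in every $L$ consecutive times. Suppose also that bits $b_k,c_k$ and words $U_k$ satisfy
$$b_k+2c_k=b_{k-L}+\max\{m_k,c_{k-1}\},\qquad |U_k|=2m_k+c_{k-1}-c_k.\tag{12}$$
Put $X_k=\sum_{i=0}^{L-1}2^ib_{k+i}$. If $m_k=1$, adding the first equations at times $k+i$ with weights $2^i$ gives
$$X_k+2^Lc_{k+L-1}=X_{k-L}+1.$$
Thus $X_k$ advances by one modulo $2^L$ from each marker to the next, and $c_{k+L-1}=1$ exactly when $X_k=0$.

Call $k$ a *test time* if $m_kc_{k-1}=1$. Test times consequently occur at intervals of exactly $L2^L$. If $k<k'$ are consecutive test times, the second equation in (12) telescopes to
$$|U_kU_{k+1}\cdots U_{k'-1}|=2^{L+1}.\tag{13}$$
Under the register updates in (R3), the test at time $k'$ requires that the length of this word be congruent to $j$ modulo $3$, and that its number of ones not be congruent to $3$ modulo $4$.

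### 5.3 Delays outside $S$ are unstable

Let $l\notin S$, choose $j\equiv L\pmod2$, and omit the superscript $j$. By Proposition 4.1(iii), there are letters $w_1,w_2,\dots$ such that the vectors
$$z_0=e_1,\qquad z_h=M_{w_h}z_{h-1}$$
all satisfy $\nu(z_h)=1$. By Proposition 4.1(iv), any $2^{L+1}$ consecutive letters contain $E$ or $E+1$ ones, where $E=\lfloor2^{L+1}\gamma_j\rfloor$. By (7), neither number is congruent to $3$ modulo $4$.

For $-l\le k\le0$, set $b_k=0$, $c_k=1$ and $r_k=(j,0)$. For $k\ge1$, put $m_k=[k\equiv1\bmod L]$, and define $b_k,c_k$ by the first equation in (12). Let
$$h_k=2\lceil k/L\rceil+1-c_k.$$
Then $h_k=0$ for $-l\le k\le0$, and for $k\ge1$,
$$h_k-h_{k-1}=2m_k+c_{k-1}-c_k\ge0,\qquad h_k-h_{k-L}=2+c_{k-L}-c_k.$$
The inequality holds because $c_k\le c_{k-1}$ when $m_k=0$. Define
$$U_k=w_{h_{k-1}+1}\dots w_{h_k},\qquad W_k=w_{h_{k-L}+1}\dots w_{h_k}.$$
Update $r_k$ as in (R3), and write $a_k=(b_k,c_k,r_k,j)$.

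The test times are $1+iL2^L$, $i\ge0$. The first test is passed by the choice of $r_0$. The others are passed by (13) and the property of $E$ and $E+1$ just noted. Hence
$$s_k=(a_{k-1},a_{k-L},a_k,m_k,U_k,W_k)$$
is a mode for every $k\ge1$. For $x(k)=T_{a_k}z_{h_k}$, formula (9) gives
$$A_{s_k}x(k-1)=B_{s_k}x(k-L)=\tfrac12x(k).$$
So $x$ solves (2). By (8), $\Gamma(x(k))=1$ for all $k$, and therefore $l\notin\mathcal S(\mathcal F)$.

### 5.4 Unstable delays lie outside $S$

Let $l\notin\mathcal S(\mathcal F)$. By convexity and (11), nonnegative solutions satisfy
$$\Gamma(x(k))\le\tfrac12\Gamma(x(k-1))+\tfrac12\Gamma(x(k-L)).\tag{14}$$
Proposition 3.3 gives a solution with $\Gamma(x(k))\le1$ at all times and equality infinitely often. By (14), equality at a time $k\ge1$ forces equality at time $k-1$. Thus $\Gamma(x(k))=1$ for all $k\ge0$. Write its modes as $s_k=(a_k',a_k'',a_k,m_k,U_k,W_k)$.

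*Step 1: the labels match.* Let $k\ge1$, and let $a$ be any label with $\nu_a(x(k))=1$. The point $x(k)$ is the midpoint of $2A_{s_k}x(k-1)$ and $2B_{s_k}x(k-L)$. At both points $\Gamma\le1$, so convexity forces $\nu_a=1$ at both. The second point lies in $T_{a_k}K_\varepsilon$, and (8) now gives $a=a_k$.

Thus $a_k$ is the unique label at which $\Gamma(x(k))$ is attained. By (10), we also have $\nu_{a_k'}(x(k-1))=\nu_{a_k''}(x(k-L))=1$. Uniqueness yields
$$a_k'=a_{k-1},\qquad a_k''=a_{k-L},\qquad k>L.$$
In particular, (12) holds for $k>L$, and the index $j$ is constant. We again omit it from $M$ and $\nu$, and measure discrepancy with $\gamma_j$.

*Step 2: all paths have bounded discrepancy.* The vectors $z(k)=T_{a_k}^Tx(k)\in K$ satisfy $\nu(z(k))=1$ and
$$z(k)=\tfrac12M_{U_k}z(k-1)+\tfrac12M_{W_k}z(k-L),\qquad k>L.\tag{15}$$
A *path* is a sequence of times $L\le k_0<\dots<k_p$ with *short* steps of size $1$ and *long* steps of size $L$. Its word is formed by concatenating $U_k$ for each short step ending at $k$ and $W_k$ for each long step ending at $k$.

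If $\nu(M_wz(k))=1$, then (15), convexity and Proposition 4.1(iii) imply
$$\nu(M_{U_kw}z(k-1))=\nu(M_{W_kw}z(k-L))=1.$$
Apply this backwards along a path, starting from the empty word at its endpoint. The word $w$ of the whole path then satisfies $\nu(M_wz(k_0))=1$. By Proposition 4.1(iv),
$$|D(w)|\le1\quad\text{for the word of every path}.\tag{16}$$

*Step 3: the markers measure the delay.* For $k\ge2L$, let $n_k=m_{k-L+1}+\dots+m_k$. There are two paths from $k-L$ to $k$: one long step, or $L$ short steps. By (R2), the lengths of their words differ by $2(n_k-1)$. If $n_k\ne1$, their discrepancies therefore differ by at least
$$\kappa=\min_{1\le i\le2L}\operatorname{dist}(i\gamma_j,\mathbb Z)>0.$$

Suppose that $n_k\ne1$ infinitely often. Select more than $2/\kappa$ such times whose intervals $[k-L,k]$ are disjoint. Form one path by taking the route of larger discrepancy in each interval, and another by taking the route of smaller discrepancy. Join the intervals by short steps in both paths. The two total discrepancies differ by more than $2$, contrary to (16). Hence $n_k=1$ for all large $k$.

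*Step 4: the digit is read.* Section 5.2 now applies. Starting from a sufficiently late test time, let $Y_1,Y_2,\dots$ be the successive words in (13). Every test is passed, since every $s_k$ is a mode. Therefore $2^{L+1}\equiv j\pmod3$, and no $|Y_i|_1$ is congruent to $3$ modulo $4$.

By (16), each $|Y_i|_1$ equals $E$ or $E+1$, where $E=\lfloor2^{L+1}\gamma_j\rfloor$. Both values occur. Otherwise all the $Y_i$ would have the same nonzero discrepancy, and $D(Y_1\cdots Y_i)$ would be unbounded, again contradicting (16). It follows that $E\equiv0$ or $1\pmod4$, and (7) gives $l\notin S$.

Together with Section 5.3 and Proposition 5.1, this proves Theorem 3.4. ∎

## 6 Some consequences and limitations

### 6.1 Systems with two subsystems

**Theorem 6.1** *There is an absolute constant $n_0$ such that every $S\subseteq\mathbb N$ is the stability set of a family of real nonnegative matrices with $N=2$ and $n=n_0$.*

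**Proof** Name the two modes $0$ and $1$. Encode each mode $s$ of a family from Theorem 3.4 by a distinct word of length $43$ of the form
$$\chi_s=11\,0t_1\,0t_2\cdots0t_{20}\,0,\qquad t_i\in\{0,1\}.$$
A codeword contains $11$ only at its start and ends in $0$. Hence two occurrences of codewords cannot overlap.

For $1\le p\le43$, let $\mathcal F_p=\{(A_s,B_s)\}$ be the family of Section 5 for the set $\{l'\in\mathbb N:43l'-p\in S\}$. Introduce planar variables $v_1,\dots,v_p$ and $z_{s,1},\dots,z_{s,43}$. Put $y=\sum_sz_{s,43}$, and let
$$\begin{aligned}
v_1(k+1)&=y(k-l),& z_{s,1}(k+1)&=[\sigma(k)=\chi_{s,1}]\,\big(A_sy(k)+B_sv_p(k)\big),\\
v_{i+1}(k+1)&=v_i(k),& z_{s,i+1}(k+1)&=[\sigma(k)=\chi_{s,i+1}]\,z_{s,i}(k).
\end{aligned}$$
This is a system (2) with two modes and nonnegative matrices independent of $l$. All its variables tend to zero if and only if $y$ does. With the convention $y(-l-i)=v_i(0)$ for $1\le i\le p$, we have for $k\ge0$
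$$y(k+43)=\begin{cases}A_sy(k)+B_sy(k-l-p),&\text{if }\sigma(k)\dots\sigma(k+42)=\chi_s,\\0,&\text{if this word is not a codeword}.\end{cases}$$

Suppose first that $l+p=43l'$. On each residue class modulo $43$, this is system (2) for $\mathcal F_p$ with delay $l'$ and an additional zero mode. The zero mode does not affect stability, by comparison. Every law and every initial condition of that system can be realised on the class of $0$. Our system is therefore stable exactly when $l\in S$.

Now suppose that $q=43+l+p$ is not divisible by $43$. By (11), a nonnegative solution satisfies
$$\Gamma(y(k))\le\tfrac12\Gamma(y(k-43))+\tfrac12\Gamma(y(k-q)),\qquad k\ge43.$$
Thus $g=\limsup\Gamma(y(k))$ is finite. If $\Gamma(y(k_i))\to g$ with $k_i\to\infty$, the inequality forces the same limit along $k_i-q$ and along $k_i-43$. By repetition it does so along $k_i-43\lfloor q/43\rfloor$. The times $k_i-q$ and $k_i-43\lfloor q/43\rfloor$ differ by a number between $1$ and $42$, so for large $i$ the vector $y$ vanishes at one of them. Hence $g=0$, and the system is stable.

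The direct sum of these $43$ systems has stability set $S$. Its dimension is bounded independently of $S$, and zero blocks can be added to reach a fixed $n_0$. ∎

### 6.2 The borderline case $\lambda\mu=1$

The next result shows that $\eta$ cannot be taken equal to zero in Theorem 3.4.

**Proposition 6.2** *If (4) holds with $d,\theta\gg0$, $\lambda,\mu>0$ and $\lambda\mu\le1$, then $\mathbb N\setminus\mathcal S(\mathcal F)$ is a union of residue classes in $\mathbb N$. In particular, it is empty or infinite.*

**Proof** Suppose that $\mu<1$. As in [7], let $\zeta$ be the entrywise maximum of the vectors $B_r^Td$. Along nonnegative solutions of (2), the quantity
$$d^Tx(k)+\sum_{i=1}^l\zeta^Tx(k-i)$$
decreases by at least $(1-\mu)d^Tx(k)$ at each step. Hence every delay is stable.

Otherwise $\lambda\le1$. Let $l\notin\mathcal S(\mathcal F)$, and apply Proposition 3.3 with $\Gamma(x)=\max_ix_i/\theta_i$. For the resulting solution, put $y_i(k)=\theta_i[x_i(k)=\theta_i]$. If $x_i(k)=\theta_i$, every component entering its equation with a positive coefficient must also attain its upper bound. Thus $y$ is a subsolution.

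The windows $(y(k),\dots,y(k-l))$ are nonzero and take finitely many values, so two of them coincide, say $T$ steps apart. Repeating the intervening segment gives a $T$-periodic law with a nonzero $T$-periodic subsolution. It remains a subsolution for every delay congruent to $l$ modulo $T$. All these delays are unstable. ∎

### 6.3 Robust stability sets

Say that $\mathcal F$ realises $S$ *robustly* if every nonnegative family sufficiently close to $\mathcal F$, with the same $n$ and $N$, has stability set $S$.

**Theorem 6.3** *A set $S\subseteq\mathbb N$ can be realised robustly if and only if it is finite or equal to $\mathbb N$. In both cases $n=2$ suffices.*

**Proof** The zero family realises $\mathbb N$ robustly. For finite $S$, take $\mathcal F$ from Theorem 3.4 and multiply its matrices by $1+\delta$. The condition $\hat\rho_l<1$ is open, since it is certified by the norms of finitely many products. For small $\delta>0$, all families near $(1+\delta)\mathcal F$ are therefore stable for every $l\in S$. Sufficiently close nonnegative families also dominate $\mathcal F$ entrywise, so they are unstable for every $l\notin S$.

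Conversely, suppose that $\mathcal F$ realises $S$ robustly and that $l_0=L_0-1\notin S$. Take a nonnegative solution $x$ with delay $l_0$ that does not tend to zero. Then $(1+\delta)^{k/L_0}x(k)$ is a subsolution for $(1+\delta)\mathcal F$. After replacing $\mathcal F$ by this nearby family, we may assume that $\hat\rho_{l_0}>1$.

By Proposition 2.1(ii), there is a $T$-periodic law whose product $\Pi$ over one period has $\rho(\Pi)>1$. Extend the law periodically to negative times. Since $\limsup_m(\operatorname{tr}\Pi^m)^{1/m}=\rho(\Pi)$, some diagonal entry of $\Pi^m$ grows exponentially along a subsequence.

Give a path with steps $1$ and $L_0$ the weight obtained by multiplying $A_{s_k}$ for each short step and $B_{s_k}$ for each long step ending at $k$, with later factors on the left. Expand (2) along paths. For suitable $i$ and $k_0$, the diagonal entry above is at most the sum of the $(i,i)$ entries of the weights of all paths from $k_0$ to $k_0+mT$. These paths fall into at most $mT+1$ groups according to their number of long steps. Hence, for some $p$ and $q$, the paths from $k_0$ with $p$ short and $q$ long steps contribute more than one.

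Now take any $L>\max\{p,1\}$. The integers $p'+q'L$ with $0\le p'\le p$ and $0\le q'\le q$ are distinct. We can thus choose a law of period $p+qL$ that uses the mode $s_{k_0+p'+q'L_0}$ at each such time $p'+q'L\ge1$. With delay $L-1$, this law reproduces all the selected paths and their weights. Nonnegative solutions therefore satisfy
$$x_i(k+p+qL)\ge x_i(k)$$
whenever $k\ge0$ is a multiple of the period. All large delays are unstable, and $S$ is finite. ∎

## 7 Numerical example

The label matching used in Section 5 can be seen in a small system. Let $n=N=2$ and
$$A_1=\frac12\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad B_1=\frac12\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad A_2=\frac12\begin{pmatrix}0&0\\1&0\end{pmatrix},\quad B_2=\frac12\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$
Inequalities (4) hold with $d=\theta=\mathbf 1$ and $\lambda=\mu=1$. For $k\ge1$, a solution of (2) has the form $x(k)=\xi_ke_{s_k}$, and for $k>L$,
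$$\xi_k=\tfrac12[s_k\ne s_{k-1}]\,\xi_{k-1}+\tfrac12[s_k=s_{k-L}]\,\xi_{k-L}.$$
If the delay is unstable, Proposition 3.3 gives a solution with $\xi_k=1$ for all large $k$. Its law must eventually alternate and have period $L$, so $L$ is even. Conversely, for even $L$, the alternating law admits the solution $x(k)=e_{s_k}$.

The stability set is therefore $\{2,4,6,\dots\}$, in agreement with Proposition 6.2. By Proposition 3.2, a diagonal L–K functional with a finite window exists for every even delay and for no odd delay.

## 8 Conclusion

Positivity places no restriction on the set of constant delays for which a switched system with real coefficients is stable. The same holds for the existence of a diagonal L–K functional with a finite window. Every set occurs already in the plane, arbitrarily close to the threshold in the criterion of [7], although only the finite sets and $\mathbb N$ occur robustly. The bounds on the number of modes and on $n_0$ have not been optimised. We have not determined whether every set occurs with $n=N=2$, or which sets occur for rational matrices.
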